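# Newton's Steepest Descent with Capped Initial Steps for Planted Random Linear Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

The simplest primal-dual method for linear programming (LP) applies Newton's method to the optimality conditions and adds no centering term [6, 10, 12, 13]. Evtushenko, Moretti and Zhadan [6] choose its two step lengths by steepest descent on a merit function $\vartheta$. Their Theorem 3 gives accuracy $\varepsilon$ after about $(1+\sigma)\omega^{-1}\ln(\vartheta_0/\varepsilon)$ iterations, where $\omega$ is the safety factor. It assumes a strictly feasible start and the bound

$$\|y_k\|_\infty\le\sigma\quad\text{for all }k \tag{1}$$

on the indicator vectors $y_k$ that define the Newton directions. Condition (1) concerns the unknown trajectory, and no value of $\sigma$ is supplied.

We remove the feasibility assumption for every LP problem, which is easy (Theorem 2). Our main result is that (1) can be *proved*, with $\sigma$ a power of $\ln n$, for random problems with a planted solution, provided the initial steps are equal and capped (Theorems 1 and 3).

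For example, let $m/n$ stay away from 0 and 1. Let the $m\times n$ constraint matrix have independent entries with a fixed symmetric sub-Gaussian law, such as random signs. Plant a nondegenerate optimal pair whose positive components are absolute values of independent standard normal variables. Then, for large $n$ and with probability at least $1-n^{-10}$, the method started from vectors of ones finds the optimal basis in $(\ln n)^{C}$ Newton steps, where $C$ is an absolute constant. It reaches accuracy $\varepsilon$ after at most $\lceil 2\omega^{-1}\ln(1/\varepsilon)\rceil$ further steps. The published bounds known to us on the number of Newton steps for such problems are of order $\sqrt n\ln n$ or larger, even for Gaussian matrices and methods with centering.

We make no claim about (1) for arbitrary problems, or for the rule of [6] used without a cap from the first iteration. The exponent $C$ is large and has not been optimized.

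The rest of this section defines the random problems. Section 2 describes the iteration, and Section 3 relates special cases to earlier work. Section 4 studies the null space and the row space of the constraint matrix. In Section 5 we estimate the Newton directions, and in Section 6 we prove (1). Section 7 contains the algorithm and its iteration bound.

Let $A$ be an $m\times n$ matrix with columns $a_j$, and let $\ell=n-m$. We consider

$$\textbf{(P)}\quad \min\{c^\top x: Ax=b,\ x\ge0\},\qquad \textbf{(D)}\quad\max\{b^\top u: v=c-A^\top u\ge0\}.$$

The null space of $A$ is $\mathcal L$, and its row space is $\mathcal L^\perp$. The rows of $K$ form an orthonormal basis of $\mathcal L$, and $d=Kc$.

The subscripts $i,j$ denote components, a set as a subscript selects components or columns, and $k$ counts iterations. Products, quotients and logarithms of vectors are componentwise. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $\zeta^\pm=\max(\pm\zeta,0)$. We also use the norm

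$$\|\zeta\|_{(r)}=r^{-1/2}\max_{|J|=r}\|\zeta_J\|,$$

which is nonincreasing in $r$. It bounds the absolute value of every component outside the $r$ largest. Hence

$$\begin{gathered}\|\zeta_J\|\le\max(|J|,r)^{1/2}\|\zeta\|_{(r)},\qquad \|\zeta_J\|_1\le\max(|J|,r)\|\zeta\|_{(r)},\\ \|z\zeta\|_1\le(\|z\|_1+\sqrt r\,\|z\|)\,\|\zeta\|_{(r)}.\end{gathered}\tag{2}$$

The model has one parameter $\Lambda$. Throughout, $n\ge C_*$ and $\ln n\le\Lambda\le n^{1/C_*}$, where $C_*$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants, and $F\preceq G$ means $F\le\Lambda^CG$.

**(A1)** We have $\min(m,\ell)\ge n/\Lambda$. The entries of $A$ are independent and symmetric, have variance one, and satisfy $\mathbb E\exp(A_{ij}^2/\Lambda^2)\le2$.

**(A2)** We have $b=Ax_*$ and $c\in v_*+\mathcal L^\perp$, where $x_*,v_*\ge0$ are nonrandom. Their supports $B$ and $N$ partition $\{1,\dots,n\}$, and $|B|=m$. Put $q=x_*+v_*$, and rank the indices within each of $B$ and $N$ by increasing $q_j$. For every $r\ge\Lambda$, a component of rank $r$ lies in $[r/(\Lambda n),\ \Lambda r/n]$.

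**(A3)** The start is of one of two kinds.

- (a) The vectors $x_0,v_0$ are nonrandom, with components in $[\Lambda^{-1},\Lambda]$. They need not be feasible.
- (b) The pair $[x_0,v_0]$ is strictly feasible, and $x_0v_0$ is a prescribed nonrandom vector with components in $[\Lambda^{-2},\Lambda^2]$.

If both problems have strictly feasible points, the pair in (b) exists and is unique [14]. We write $y_*$ for the vector equal to 1 on $B$ and 0 on $N$.

## 2. Discrete Version of the Method

For $x,v>0$ put $w=xv$. As in [6], the indicator vector $y$ and its complement $p=e-y$ are defined by

$$A(xy)=b,\qquad K(vp)=d. \tag{3}$$

The subspaces $\mathcal L/x$ and $\mathcal L^\perp/v$ are orthogonal complements for the scalar product with weights $w$, so (3) has exactly one solution. The iteration is

$$x_{k+1}=x_k(e-\tau_kp_k),\qquad v_{k+1}=v_k(e-\alpha_ky_k). \tag{4}$$

It multiplies the two residuals by $1-\tau_k$ and $1-\alpha_k$. The merit function is

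$$\vartheta(x,v)=x^\top v+\|Ax-b\|+\|Kv-d\|,\qquad\vartheta_k=\vartheta(x_k,v_k).$$

Until Section 7 we take $\alpha_k=\tau_k=h$ and put $\theta_k=(1-h)^k$. In case (a) let $\bar x=x_0-x_*$ and $\bar v=v_0-v_*$. In case (b) let $\bar x=\bar v=0$. For $0<\theta\le1$ the vectors $\hat x=x_*+\theta\bar x$ and $\hat v=v_*+\theta\bar v$ are nonnegative, and

$$\begin{gathered}\|\bar x\|_\infty,\|\bar v\|_\infty\le\Lambda,\qquad\hat x_j\hat v_j\le\Lambda^2\theta,\\ \hat x_j\ge\min(q_j,\Lambda^{-1})\ \ (j\in B),\qquad \hat v_j\ge\min(q_j,\Lambda^{-1})\ \ (j\in N).\end{gathered}\tag{5}$$

By (3) and (4), the $k$-th iterate satisfies, with $\theta=\theta_k$,

$$x=\hat x+\xi,\quad v=\hat v+\eta,\quad xp=\theta\bar x+g,\quad vy=\theta\bar v+f, \tag{6}$$

where $\xi,g\in\mathcal L$ and $\eta,f\in\mathcal L^\perp$. Moreover,

$$\frac{w_{k+1}}{\theta_{k+1}}=\frac{w_k}{\theta_k}\Big(e+\frac{h^2}{1-h}\,y_kp_k\Big). \tag{7}$$

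The iterates depend on all columns of $A$. To separate them from one column $a_i$, put $\Omega=\{1,\dots,n\}\setminus\{i\}$. The *reduced problem* has matrix $A_\Omega$, right-hand side $A_\Omega(x_*)_\Omega$ and cost $(v_*)_\Omega$. In case (a) we start it from the restriction of $[x_0,v_0]$. In case (b) we start it from its strictly feasible pair with products $(w_0)_\Omega$. We run (4) on it with the same $h$, as long as the iterates are defined and positive. This *reduced sequence* is independent of $a_i$.

Reduced iterates satisfy (6) on $\Omega$. We extend their vectors $\xi,g$ by zero to elements of $\mathcal L$. Each of their vectors $\eta,f$ has the form $A_\Omega^\top u$ with $u$ of least norm, and we extend it to $A^\top u\in\mathcal L^\perp$.

One definition covers both kinds of iterates. Let $\Omega$ omit at most one index. A *state of level $\theta$ on $\Omega$* consists of vectors $x,v>0$, $y$, $p=e-y$ on $\Omega$, vectors $\xi,g\in\mathcal L$ vanishing outside $\Omega$, and vectors $\eta,f\in\mathcal L^\perp$, such that on $\Omega$

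$$\text{(6) holds}\quad\text{and}\quad \theta w_0/2\le w\le2\theta w_0 .$$

In particular $\theta\preceq w_j\preceq\theta$. The vectors $\xi,g$ remain orthogonal to $\eta,f$ when the sums are restricted to $\Omega$.

## 3. Special Cases and Known Estimates

$\boxed{1.}$ A constant common step with a central start gives the primal-dual affine scaling method of Monteiro, Adler and Resende [12]. For every LP problem they reduce the gap by a factor $\exp(-L)$ in $O(nL^2)$ steps. Potential-reduction and infeasible variants are treated in [10, 13]. The idea of summing the small changes in (7) comes from [12]. Theorem 1 replaces their factor $n$ by a power of $\Lambda$ in our model.

$\boxed{2.}$ A Gaussian matrix with a random planted pair gives one of Todd's models [17]. For Todd's models Ye [19] obtained $O(\sqrt n\ln n)$ iterations with high probability. Anstreicher, Ji, Potra and Ye [1] obtained $O(n\ln n)$ expected iterations for an infeasible method. These are the closest earlier results. They use centering, and [1] allows degenerate solutions, which we do not. Further results and corrections to this literature are reviewed in [4, 18].

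$\boxed{3.}$ The planted model with sub-Gaussian entries was used by Xiong [18], who proved polynomial bounds for a first-order method. Our assumptions add symmetry of the entries and the upper bound on the ranked components in (A2).

$\boxed{4.}$ Mizuno, Todd and Ye [11] predicted a logarithmic dependence on $n$ by treating the scaled subspace as uniformly random at every iteration. That argument is heuristic (see [4]). Here the data are drawn only once.

$\boxed{5.}$ Jiang, Kyng and Zöcklein [7] solve general LP problems in $O(\ln(n/\varepsilon))$ outer iterations. Each of these solves a nonlinear recentering equation by a randomized coordinate method, so their bound does not count Newton steps.

Deleting one column is the leave-one-out technique of high-dimensional statistics [5]. Running a whole auxiliary sequence for each deleted column follows [9].

## 4. The Null Space and the Row Space

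Let $a=Az$ for a fixed unit vector $z$; a column of $A$ is an example. By (A1), the coordinates of $a$ are independent and centered, with variance one and sub-Gaussian norm at most $C\Lambda$. For a fixed vector $u$ and a fixed orthogonal projector $P$ of rank $r$, Hoeffding's inequality and [16, Theorem 2.1] give

$$\Pr\{|a^\top u|>\Lambda^2\|u\|\}\le2\exp(-\Lambda^2/C), \tag{8}$$

$$\Pr\{\,|\,\|Pa\|-\sqrt r\,|>\sqrt r/4\}\le2\exp(-r/(C\Lambda^4)). \tag{9}$$

We also use the matrix deviation inequality [8]. Let $U$ be a fixed symmetric subset of the unit ball of $\mathbb R^m$. Suppose its Gaussian width, $\mathbb E\sup_{u\in U}\gamma^\top u$ for standard normal $\gamma$, is at most $W$. Then for a fixed index set $E$, with probability at least $1-2\exp(-W^2)$,

$$\sup_{u\in U}\big|\,\|A_E^\top u\|-\sqrt{|E|}\,\|u\|\,\big|\le C\Lambda^2W. \tag{10}$$

Below, either $\mathcal M=\mathcal L$ and $m_*=\ell$, or $\mathcal M=\mathcal L^\perp$ and $m_*=m$.

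**Lemma 1.** *There is an integer $H$, $\Lambda^{13}\le H\preceq1$, with the following property. Fix an integer $r\ge H$ and a set $S$ with $|S|\ge m_*+r$. With probability at least $1-n^{-20}$,*

$$\|\zeta\|_{(r)}\le H\|\zeta_S\|_1/r\qquad\text{for all }\zeta\in\mathcal M. \tag{11}$$

*If $\mathcal M=\mathcal L^\perp$ and $\zeta=A^\top u$, the right-hand side also bounds $\|u\|$.*

**Proof.** Put $r_1=\lfloor r/\Lambda^5\rfloor$ and $r_2=\lfloor r_1/\Lambda^6\rfloor$.

*The null space.* We adapt the restricted isometry argument of [2, 3]. For each set $T$ of size $r_2$, at most $m-r$ columns lie outside $S\cup T$. Choose a projector $P_T$ of rank $r$ that annihilates these columns and depends only on them.

Apply (9) for every $T$, every subset of $S\cup T$ of size $2r_2$, and every point of a $1/8$-net of the unit sphere on this subset. There are at most $n^{3r_2}17^{2r_2}\le\exp(4\Lambda r_2)$ cases. Hence, with probability at least $1-n^{-20}$,

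$$\tfrac12\sqrt r\,\|z\|\le\|P_TAz\|\le\tfrac32\sqrt r\,\|z\|$$

for all $T$ and all $z$ supported on at most $2r_2$ indices of $S\cup T$.

Given $\zeta\in\mathcal L$, let $T$ index its $r_2$ components of largest absolute value. Split $S\setminus T$ into blocks $T_1,T_2,\dots$ of size $r_2$ (the last may be smaller), in decreasing order of $|\zeta_j|$. From $P_TA\zeta=0$ we obtain

$$\|\zeta_{T\cup T_1}\|\le3\sum_{j\ge2}\|\zeta_{T_j}\|\le3\|\zeta_S\|_1/\sqrt{r_2}.$$

Thus $\|\zeta\|_{(r)}\le\|\zeta\|_{(r_2)}\le3\|\zeta_S\|_1/r_2$.

*The row space.* For each $T$ of size $r_2$ fix disjoint sets $I,J\subset S\setminus T$ with $|I|=m-r_1$ and $|J|=r$. By (9), except with probability $2n\exp(-r_1/(C\Lambda^4))$, each column in $I$ is at distance at least $\sqrt{r_1}/2$ from the span of the other columns in $I$. The biorthogonal vectors $a_j^*$ in the span of $A_I$ then have norm at most $2/\sqrt{r_1}$. Every $u$ can be written as

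$$u=u^\circ+\sum_{j\in I}(a_j^\top u)\,a_j^*,$$

where $u^\circ$ is its projection onto the $r_1$-dimensional null space of $A_I^\top$. Therefore the unit ball of the norm

$$\nu(u)=\max\{\|u\|,\ \Lambda\|A_I^\top u\|_1/r_1\}$$

has Gaussian width at most $\sqrt{r_1}+2\Lambda^{-1}\sqrt{2r_1\ln 2n}\le2\sqrt{r_1}$. Conditionally on $A_I$, inequality (10) gives

$$\big|\,\|A_E^\top u\|-\sqrt{|E|}\,\|u\|\,\big|\le C\Lambda^2\sqrt{r_1}\,\nu(u)\qquad(E=J,\ T).$$

There are at most $\exp(r_1/\Lambda^5)$ sets $T$. So these estimates hold for all $T$ and $u$ with probability at least $1-n^{-20}$.

Let $\zeta=A^\top u$, and let $T$ again index its $r_2$ largest components. The case $E=T$ gives $\|\zeta\|_{(r_2)}\preceq\nu(u)$. As $J\cap T=\emptyset$, it follows that $\|\zeta_J\|^2\preceq\nu(u)\|\zeta_J\|_1$. The case $E=J$ gives $\|u\|\le\|\zeta_J\|/\sqrt r+\nu(u)/2$. Consequently

$$\nu(u)\preceq\big(\nu(u)\|\zeta_S\|_1/r\big)^{1/2}+\|\zeta_S\|_1/r.$$

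Hence $\nu(u)\preceq\|\zeta_S\|_1/r$, which proves both assertions. $\square$

Positivity of the iterates bounds $\xi$ and $\eta$ only from below. We therefore need a one-sided version of (11).

**Lemma 2.** *Fix an integer $r\ge H$ and disjoint sets $I,J$ with $|I|\ge m_*-r$ and $|J|=H^3r$. With probability at least $1-3n^{-20}$,*

$$\|\zeta\|_{(r)}\preceq\big(\|\zeta_I\|_1+\|\zeta_J^-\|_1\big)/r\qquad\text{for all }\zeta\in\mathcal M. \tag{12}$$

**Proof.** Fix $J_1\subset J$ of size $2r$. Apply Lemma 1 to $I\cup J_1$ with parameter $r$, and to $I\cup J$ with parameter $|J|-r$. By (2),

$$\|\zeta_J\|_1\le H^4\|\zeta_{I\cup J_1}\|_1,\qquad\|\zeta_J\|\le2H|J|^{-1/2}\|\zeta_{I\cup J}\|_1. \tag{13}$$

Fix a matrix for which both applications hold. Put $\beta=1/(12H^4)$ and

$$Z=\{\zeta\in\mathcal M:\ \|\zeta_J\|_1\le1,\ \|\zeta_I\|_1\le\beta\}.$$

In the seminorm $\|\zeta_{J_1}\|_1$, the set $Z$ contains a $\beta$-net of at most $(25H^4)^{2r}$ points. By (13), this is a $1/4$-net in the seminorm $\|\zeta_J\|_1$, and its points satisfy $\|\zeta_J\|^2\le9/(Hr)$.

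Take independent random signs $\varsigma_j$. For each point of the net,

$$\Pr\Big\{\sum_{j\in J}\varsigma_j\zeta_j>1/4\Big\}\le\exp(-Hr/288).$$

Thus $\sum_J\varsigma_j\zeta_j\le1/2$ on all of $Z$, except with probability $n^{-20}$.

Multiplying the columns of $A$ by these signs preserves its law and both events of Lemma 1. It replaces $\mathcal M$ by $\varsigma\mathcal M$. Hence, with probability at least $1-3n^{-20}$, these two events hold and every $\zeta\in\mathcal M$ satisfies

$$\|\zeta_J\|_1\le\|\zeta_I\|_1/\beta\qquad\text{or}\qquad\sum_{j\in J}\zeta_j\le\tfrac12\|\zeta_J\|_1.$$

In the second case $\|\zeta_J\|_1\le4\|\zeta_J^-\|_1$. Now (11) for $I\cup J_1$ gives (12). $\square$

Call an integer $r$ *admissible* if $H\le r\le r_{\max}=\lfloor n/(2\Lambda H^3)\rfloor$. For such $r$, and for $\Omega$ omitting at most one index, define two pairs of sets.

- The *dual sets* are used for $\mathcal L^\perp$. Here $I$ consists of the indices of $B\cap\Omega$ of rank at least $r$, and $J$ consists of the $H^3r$ indices of lowest rank in $N\cap\Omega$.
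- The *primal sets* are used for $\mathcal L$. They are obtained by interchanging $B$ and $N$.

By (A2), $q_j\succeq r/n$ on $I$ and $q_j\preceq r/n$ on $J$.

Let $\mathcal R$ be the event that (12) holds for all these choices and that

$$\|u\|\preceq\|A^\top u\|_1/n\le\|A^\top u\|_{(r)}\qquad\text{for all }u\text{ and }r. \tag{14}$$

The last estimate is Lemma 1 with $S=\{1,\dots,n\}$ and parameter $\ell$. A union bound gives $\Pr\mathcal R\ge1-n^{-17}$.

On $\mathcal R$ every $A_\Omega$ has full row rank, by (12) and (14). By (12), its row space contains no nonzero nonnegative vector supported on $N\cap\Omega$. Gordan's theorem then gives a null vector of $A_\Omega$ that is positive on $N\cap\Omega$. Adding a small multiple of it to $(x_*)_\Omega$ produces a strictly feasible primal point. The dual argument is symmetric. So all the starts required in case (b) exist on $\mathcal R$.

## 5. Estimates of Newton's Directions

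This section is deterministic. We first estimate an arbitrary state. Vectors given only on $\Omega$ are extended by zero when norms are taken.

**Lemma 3.** *Suppose $\mathcal R$ holds. For each $\theta\in(0,1]$ there is an admissible $r$ such that $t=r/n$ satisfies $\theta\preceq t^2\preceq\theta+n^{-2}$, and every state of level $\theta$ has the following properties.*

1. *$\|\xi\|_{(r)}+\|\eta\|_{(r)}\preceq t$.*
2. *For all primal sets with parameter $r$ that lie in $\Omega$, we have $\|x_{I\cup J}\|\preceq t\sqrt r$. For all such dual sets, $\|v_{I\cup J}\|\preceq t\sqrt r$.*
3. *If $\theta<n^{-2}$, then $\|y\|_\infty\preceq1$.*
4. *If $\theta\ge n^{-2}$, then $\|y-y_*\|\preceq\sqrt r$ on $\Omega$, and $\|f\|_{(r)}\preceq t$.*

**Proof.** All sums are over $\Omega$. Put $(s_j,z_j)=(x_j,v_j)$ on $B$ and $(s_j,z_j)=(v_j,x_j)$ on $N$. For the moment let $r$ be any admissible number, and set

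$$\Gamma=\theta+\|\xi\|_{(r)}+\|\eta\|_{(r)},\qquad\kappa=e-q/s.$$

By (6), $\|s-q\|_{(r)}+\|z\|_{(r)}\preceq\Gamma$.

We have $\kappa_j^+\le\min(1,|s_j-q_j|/q_j)$. The indices of rank at most $r$ contribute at most $2r$ to $\|\kappa^+\|_1$. By (A2) and (2), each dyadic group of higher ranks in $B$ or $N$ contributes at most $\Lambda n\|s-q\|_{(r)}$. Thus $\|\kappa^+\|_1\preceq r+n\Gamma$. Since $\xi^\top\eta=0$,

$$|w^\top\kappa|=|(x-x_*)^\top(v-v_*)|=|(\theta\bar x+\xi)^\top(\theta\bar v+\eta)|\preceq\theta n\Gamma.$$

This controls the negative part too, so $\|\kappa\|_1\preceq r+n\Gamma$.

Take the dual sets belonging to $r$ and $\Omega$. On $I$ we have $|\eta_j|\le z_j+\Lambda\theta$. On $J$, positivity of $v$ gives $\eta_j^-\le q_j+\Lambda\theta$. The same holds for $\xi$ and the primal sets. Writing $I_0$ for the union of the two sets $I$, we obtain from (12)

$$\Gamma\preceq t+\theta/t+\|z_{I_0}\|_1/r. \tag{15}$$

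The identity $z=w(e-\kappa)/q$ and (A2) give

$$\|z_{I_0}\|_1\preceq\theta\sum_{j\in I_0}q_j^{-1}+\theta\|\kappa\|_1/t\preceq\theta n(1+\Gamma/t).$$

Hence $\Gamma\le M_1(t+\theta/t+\theta\Gamma/t^2)$, where $M_1\ge1$ is a fixed power of $\Lambda$, independent of $r$ and of the state.

Choose the least admissible $r$ with $t^2\ge2M_1\theta$. Then $\Gamma\preceq t$. If there is no such $r$, choose $r=r_{\max}$, so that $t\succeq1$. In this case we use

$$\hat v^\top x+\hat x^\top v=x^\top v+\hat x^\top\hat v\preceq n\theta.$$

By (5) this gives $\|z_{I_0}\|_1\preceq n$, and (15) again yields $\Gamma\preceq t$. In both cases $\theta\preceq t^2\preceq\theta+n^{-2}$. Assertion 1 follows.

We now have $\|\kappa\|_1\preceq r$ and $\|z_{I_0}\|_1\preceq\theta n\preceq rt$. At most $2r$ indices of $\Omega$ lie outside $I_0$. Using (2), the last time with $\zeta=z$, we find

$$\|z\|_1\preceq rt,\qquad\|z\|\preceq t\sqrt r.$$

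On each set $J$ in assertion 2, $\|s_J\|\le\|q_J\|+\|(s-q)_J\|\preceq t\sqrt r$. This proves assertion 2.

Put $\delta=y-y_*$ on $\Omega$. In the decomposition

$$\kappa=\frac{xy-x_*}{x}+\frac{vp-v_*}{v}$$

the numerators are $\xi-g$ and $\eta-f$, so the two terms are orthogonal with weights $w$. The first equals $\delta$ on $N$, and the second equals $-\delta$ on $B$. Hence $\|\delta\|\preceq\|\kappa\|\preceq r$. If $\theta<n^{-2}$, then $r\preceq1$, which proves assertion 3.

Let $\theta\ge n^{-2}$, so that $t^2\preceq\theta$. Since $f=vy_*+v\delta-\theta\bar v$ on $\Omega$, inequality (12) and assertion 2 give

$$\|f\|_{(r)}\preceq F,\qquad F=t+t\|\delta\|/\sqrt r.$$

In the same way $\|g\|_{(r)}\preceq F$. We have $\delta_j^2=y_j-y_jp_j$ on $N$ and $\delta_j^2=p_j-y_jp_j$ on $B$. Therefore

$$\sum_jw_j\delta_j^2=\sum_{j\in N}z_j(\theta\bar v+f)_j+\sum_{j\in B}z_j(\theta\bar x+g)_j-(\theta\bar x+g)^\top(\theta\bar v+f).$$

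By (2) and $g^\top f=0$, each term on the right is $\preceq rtF$ in absolute value. Thus $\|\delta\|^2\preceq r+\sqrt r\,\|\delta\|$. It follows that $\|\delta\|\preceq\sqrt r$ and $F\preceq t$. $\square$

By (12), assertion 2 and the Cauchy–Schwarz inequality, every state satisfies

$$\sqrt r\,\|\zeta\|_{(r)}\preceq t\,\|\zeta_\Omega/x\|\quad(\zeta\in\mathcal L),\qquad\sqrt r\,\|\zeta\|_{(r)}\preceq t\,\|\zeta_\Omega/v\|\quad(\zeta\in\mathcal L^\perp). \tag{16}$$

Assertion 4 still allows a single component of $y$ to be of order $\sqrt r$. The next lemma excludes this by comparison with a reduced state.

**Lemma 4.** *Suppose $\mathcal R$ holds and $\theta\ge n^{-2}$. Consider two states of level $\theta$: one on $\{1,\dots,n\}$, and one, marked by tildes, on $\Omega=\{1,\dots,n\}\setminus\{i\}$. Put $G=\sum_{j\in\Omega}(\tilde x_j/\tilde v_j)a_ja_j^\top$. Assume that $\|\ln(w_\Omega/\tilde w)\|\le1$ and that*

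$$|a_i^\top u|\le\Lambda^2\|u\| \tag{17}$$

*for the solutions of $A^\top u=\tilde\eta$ and $A^\top u=\tilde f$, and for $u=G^{-1}a_j$, $j\in\Omega$. Then*

$$|y_i|\preceq1,\qquad\|y_\Omega-\tilde y\|\preceq1+\|y\|_\infty.$$

**Proof.** Take $r,t$ from Lemma 3, so that $\theta\preceq t^2\preceq\theta$. Lemma 3, (14) and (17) give $|\tilde\eta_i|+|\tilde f_i|\preceq t$.

*Step 1: the two points are close.* On $\Omega$ put $\lambda=x/\tilde x$, $\mu=v/\tilde v$ and $\rho=\lambda\mu$. Then $1/3\le\rho_j\le3$ and $\|\rho-e\|\le2$. Define

$$\Delta_j=\frac{(\lambda_j-1)^2}{\lambda_j}+\frac{(\mu_j-1)^2}{\mu_j},\qquad\Delta=\sum_{j\in\Omega}\Delta_j.$$

Expansion shows that

$$\rho_j\Delta_j=(\rho_j-1)^2-(1+\rho_j)(\lambda_j-1)(\mu_j-1).$$

Orthogonality of $\xi-\tilde\xi$ and $\eta-\tilde\eta$ gives

$$-\sum_{j\in\Omega}\tilde w_j(\lambda_j-1)(\mu_j-1)=\xi_i(\eta_i-\tilde\eta_i).$$

By nonnegativity and (5), $\xi_i\eta_i\le w_i+\hat x_i\hat v_i\preceq\theta$. Multiplying the first identity by $\tilde w_j/(1+\rho_j)$ and summing, we obtain $\Delta\preceq1+|\xi_i|/t$.

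On the other hand, (12) with the primal sets of $\Omega$ and assertion 2 of Lemma 3 give

$$|\xi_i|\le\sqrt r\,\|\xi-\tilde\xi\|_{(r)}\preceq\frac{\|(x-\tilde x)_{I\cup J}\|_1}{\sqrt r}\le\Big(\frac\Delta r\sum_{j\in I\cup J}x_j\tilde x_j\Big)^{1/2}\preceq t\sqrt\Delta.$$

Hence $\Delta\preceq1$. Since $\lambda_j,\mu_j\le\Delta+2$,

$$\|\lambda-e\|+\|\mu-e\|\preceq1. \tag{18}$$

*Step 2: the influence of the column $a_i$.* Put

$$\psi=G^{-1}a_i,\qquad\gamma=a_i^\top\psi,\qquad\chi=\tilde x\,(A_\Omega^\top\psi),\qquad\phi=\chi/\tilde v.$$

Then $A_\Omega\phi=a_i$ and $\sum_j\chi_j^2/\tilde w_j=\gamma$. It follows that $\|\chi\|\preceq t\sqrt\gamma$ and $\|\phi/\tilde x\|\preceq\sqrt\gamma/t$. The vector $\phi$, extended by $-1$ at $i$, lies in $\mathcal L$. So (16) for the reduced state gives $1\preceq\sqrt\gamma$.

The second part of (16), together with (14), gives for every $u$

$$\|u\|+\|A^\top u\|_{(r)}\preceq(u^\top Gu/r)^{1/2}.$$

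For $u=\psi$ we get $\gamma\le\sqrt r\,\|A^\top\psi\|_{(r)}\preceq\sqrt\gamma$. For $u=G^{-1}a_j$ we have $u^\top Gu\le\tilde v_j/\tilde x_j$ and $\chi_j=\tilde x_j\,a_i^\top u$. Then (17) gives $|\chi_j|\preceq(\tilde w_j/r)^{1/2}$. Altogether,

$$1\preceq\gamma\preceq1,\qquad\|\chi\|\preceq t,\qquad\|\chi\|_\infty\preceq t/\sqrt r,\qquad\|\phi/\tilde x\|\preceq1/t. \tag{19}$$

*Step 3: the component $y_i$.* By (6), on $\Omega$,

$$\frac{g-\tilde g}{\tilde x}+\frac{f-\tilde f}{\tilde v}=R,\qquad R=(\lambda-e)p+(\mu-e)y. \tag{20}$$

Take the scalar product with $\chi$. The first term gives $\psi^\top A_\Omega(g-\tilde g)_\Omega=-\gamma g_i$. The second gives $\phi^\top(f-\tilde f)_\Omega=f_i-\tilde f_i$. Thus

$$f_i-\gamma g_i=\tilde f_i+\chi^\top R.$$

Both $|y_j|$ and $|p_j|$ are at most $1+|(y-y_*)_j|$. By (18), (19) and assertion 4 of Lemma 3,

$$|\chi^\top R|\preceq\|\chi\|+\|\chi\|_\infty\|y-y_*\|\preceq t.$$

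Using (6) once more, we see that $E=v_iy_i-\gamma x_ip_i$ satisfies $|E|\preceq t$. Since $y_i+p_i=1$,

$$y_i=\frac{\gamma x_i+E}{v_i+\gamma x_i},\qquad x_ip_i=\frac{w_i-x_iE}{v_i+\gamma x_i}.$$

The denominator is at least $2\sqrt{\gamma w_i}\succeq t$, and also at least $\gamma x_i$. Hence $|y_i|\preceq1$ and $|g_i|\preceq t$.

*Step 4: the other components.* The vector $(g-\tilde g)_\Omega+g_i\phi$ lies in the null space of $A_\Omega$. Adding $g_i\phi/\tilde x$ to both sides of (20) therefore gives a decomposition that is orthogonal with weights $\tilde w$. Consequently

$$\|\mu y_\Omega-\tilde y\|=\|(f-\tilde f)_\Omega/\tilde v\|\preceq\|R\|+|g_i|\,\|\phi/\tilde x\|\preceq1+\|y\|_\infty.$$

By (18), the same bound holds for $\|y_\Omega-\tilde y\|$. $\square$

## 6. Convergence Properties

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that the following holds with $\sigma=\Lambda^{C_0}$. Assume (A1)–(A3), and fix $h$ with $1/n\le h\le1/(10\sigma)$. Run (4) with $\alpha_k=\tau_k=h$. With probability at least $1-n^{-16}$, for all $k\le1/(24\sigma^2h^2)$ the iterates are positive and*

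$$\|y_k\|_\infty\le\sigma,\qquad\theta_kw_0/2\le w_k\le2\theta_kw_0.$$

**Proof.** Fix $i$ and $k$ with $\theta_k\ge n^{-2}$. The $n+1$ vectors $u$ in Lemma 4, formed for the $k$-th reduced iterate, are functions of $A_\Omega$ alone. We take them to be zero if this iterate is undefined or $A_\Omega$ lacks full row rank. By (8), each violates (17) with probability at most $2\exp(-\Lambda^2/C)$. Since $h\ge1/n$, there are at most $n^4$ such vectors in all. So with probability at least $1-n^{-16}$, the event $\mathcal R$ and all these inequalities hold. We work on this event.

Choose $C_0$ so that $\sigma$ dominates three bounds: assertion 3 of Lemma 3, the first bound of Lemma 4, and the second bound of Lemma 4 after the first has been substituted into it. None of them depends on $h$ or $k$.

We prove by induction that the iterates are positive and

$$\Big\|\ln\frac{w_k}{\theta_kw_0}\Big\|_\infty\le8\sigma^2h^2k,\qquad\Big\|\ln\frac{(w_k)_\Omega}{\tilde w_k}\Big\|\le8\sigma^2h^2k. \tag{21}$$

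The assertions about the $n$ reduced sequences are made only while $\theta_k\ge n^{-2}$. For $k=0$ both left-hand sides vanish.

Suppose (21) holds for some $k\le1/(24\sigma^2h^2)$. Its right-hand sides are at most $1/3$, and $\exp(2/3)<2$. So all the iterates concerned are states of level $\theta_k$.

If $\theta_k<n^{-2}$, Lemma 3 gives $\|y_k\|_\infty\le\sigma$. Otherwise Lemma 4 applies for every $i$. It gives first $\|y_k\|_\infty\le\sigma$, and then $\|(y_k)_\Omega-\tilde y_k\|\le\sigma$. In particular $\|\tilde y_k\|_\infty\le2\sigma$. Since $h\sigma\le1/10$, the next iterates are positive.

For real $|z|\le2\sigma$, the function

$$\Phi(z)=\ln\Big(1+\frac{h^2z(1-z)}{1-h}\Big)$$

satisfies $|\Phi|\le8\sigma^2h^2$ and $|\Phi'|\le8\sigma h^2$. By (7), each left-hand side of (21) grows by at most $8\sigma^2h^2$ in one step. This completes the induction. $\square$

Near the solution, no information on the products $w_j$ is needed.

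**Lemma 5.** *Assume (A2), let $A_B$ be nonsingular, and let*

$$Q\ge\max\{n,\ \|A\|,\ \|A_B^{-1}\|,\ 1/\min_jq_j\}.$$

*Then every positive pair with $\vartheta(x,v)\le Q^{-6}$ satisfies $\|y-y_*\|\le1/n$.*

**Proof.** Put $T=A_B^{-1}A_N$ and $\zeta=K^\top(Kv-d)$. Then

$$x_B=q_B+A_B^{-1}(Ax-b)-Tx_N,\qquad v_N=q_N+\zeta_N-T^\top\zeta_B+T^\top v_B.$$

With $s,z$ as in Lemma 3, this reads $s=q'+Mz$. Here $M$ is skew-symmetric, $\|M\|\le Q^2$, and $\|q'-q\|\le3Q^2\vartheta$. In particular $q'_j\ge1/(2Q)$.

From $z^\top q'=z^\top s\le\vartheta$ we get $\|z\|_1\le2Q\vartheta$. Hence $\|s-q\|\le3Q^3\vartheta$ and $s_j\ge1/(2Q)$.

Let $\delta$ equal $y$ on $N$ and $p$ on $B$, so that $\|\delta\|=\|y-y_*\|$. By (3), the pair $[xy,vp]$ has zero residuals. Therefore $s(e-\delta)=q+M(z\delta)$, and

$$\|\delta\|\le2Q\big(3Q^3\vartheta+2Q^3\vartheta\|\delta\|\big)\le Q^{-2}(6+4\|\delta\|).$$

Since $Q\ge n$ and $n$ is large, the assertion follows. $\square$

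## 7. Steepest Descent Approach

The largest steps that preserve nonnegativity in (4) are

$$\alpha_k^*=1/\|y_k^+\|_\infty,\qquad\tau_k^*=1/\|p_k^+\|_\infty.$$

For $0<\omega<1$, the steepest descent rule of [6] solves

$$\min\{\vartheta(x_{k+1},v_{k+1}):\ 0\le\alpha_k\le\omega\alpha_k^*,\ \ 0\le\tau_k\le\omega\tau_k^*\}. \tag{22}$$

We first show that the estimate of [6, Theorem 3] does not require feasibility.

**Theorem 2.** *Consider any LP problem with a matrix of full row rank and any positive starting pair. Suppose the method (4), (22) satisfies (1) with some $\sigma$. Then, for $0<\varepsilon<\vartheta_0$, we have $\vartheta_k\le\varepsilon$ after at most $\lceil(1+\sigma)\omega^{-1}\ln(\vartheta_0/\varepsilon)\rceil$ iterations.*

**Proof.** We have $y_jp_j\le1/4$ for every $j$. So a common step $\alpha_k=\tau_k=\alpha\le1$ gives

$$\vartheta_{k+1}=(1-\alpha)\vartheta_k+\alpha^2w_k^\top(y_kp_k)\le(1-\alpha/2)^2\vartheta_k\le\exp(-\alpha)\,\vartheta_k. \tag{23}$$

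Under (1), the common step $\omega/(1+\sigma)$ is allowed in (22), and the minimizer does at least as well. $\square$

Now take $\sigma$ from Theorem 1. For $1\le L\le n/(24\sigma^2)$ put

$$h=\frac1{24\sigma^2L},\qquad k_1=\lfloor24\sigma^2L^2\rfloor.$$

By Theorem 1 and (23), with probability at least $1-n^{-16}$, the first $k_1$ steps of length $h$ give $\vartheta_{k_1}\le\exp(1-L)\vartheta_0$. This uses only (A1)–(A3). The following algorithm takes such steps until Lemma 5 applies, and then returns to the rule (22).

**DATA:** a starting pair, the parameter $\Lambda$, a safety factor $\omega\in[\Lambda^{-1},1)$ and a tolerance $\varepsilon\in(0,1)$. Define $h$ and $k_1$ with $L=90\ln n$.

For $k=0,1,\dots$:

**Step 1.** If $\vartheta_k\le\varepsilon$, stop. Otherwise find $y_k$ from (3).

**Step 2.** If $k<k_1$, put $\alpha_k=\tau_k=\min\{h,\omega\alpha_k^*,\omega\tau_k^*\}$. If $k\ge k_1$, find $\alpha_k,\tau_k$ from (22).

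**Step 3.** Compute the next pair by (4).

**Theorem 3.** *Assume (A1)–(A3) and $\min_jq_j\ge n^{-13}$. Let the entries of $A$ have a common law that does not depend on $n$, and let $n$ exceed a constant depending on this law. With probability at least $1-n^{-11}$, the sequence generated by the algorithm, continued without the stopping test, has the following properties.*

1. *Condition (1) holds for all $k$ with $\sigma=\Lambda^{C_0}$.*
2. *For every $k\ge k_1$, the optimal basis $B$ is the set of indices where $y_k$ exceeds $1/2$. Here $k_1\le C\Lambda^{2C_0}\ln^2n$.*
3. *For every $\varepsilon\in(0,1)$, we have $\vartheta_k\le\varepsilon$ as soon as*

$$k\ge k_1+\frac{n+1}{n\omega}\ln\frac1\varepsilon.$$

**Proof.** Rudelson and Vershynin [15] proved that a square matrix of order $m$ with independent, identically distributed, centered sub-Gaussian entries of variance one has least singular value at most $\beta/\sqrt m$ with probability at most $C'\beta+\exp(-m/C')$. The constant $C'$ depends only on the law. We apply this to $A_B$ with $\beta=n^{-12}$. Markov's inequality for the squared Frobenius norm gives $\Pr\{\|A\|>n^7\}\le n^{-12}$.

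Hence, with probability at least $1-n^{-11}$, the conclusion of Theorem 1 holds, $\|A\|\le n^7$, and Lemma 5 applies with $Q=n^{13}$. On this event $\vartheta_0\le n^9$.

Whenever $\|y_k\|_\infty\le\sigma$, we have

$$\omega\min(\alpha_k^*,\tau_k^*)\ge\frac{\omega}{1+\sigma}\ge h.$$

By induction, the first $k_1$ steps therefore coincide with those of Theorem 1. Inequality (23) gives

$$\vartheta_{k_1}\le\exp(1-L)\,n^9\le n^{-78}=Q^{-6}.$$

The rule (22) preserves positivity and never increases $\vartheta$. So Lemma 5 gives $\|y_k-y_*\|\le1/n$ for every $k\ge k_1$. This proves assertions 1 and 2.

For these $k$ we also have $\alpha_k^*,\tau_k^*\ge n/(n+1)$. The common step $\omega n/(n+1)$ is then allowed in (22), and (23) proves assertion 3. $\square$

**Corollary.** *Fix $0<\beta\le1/2$ and a symmetric sub-Gaussian law of variance one. Let $\beta n\le m\le(1-\beta)n$, and let $A$ have independent entries with this law. Fix a partition $B,N$ with $|B|=m$. Let the positive components of $x_*,v_*$ be absolute values of standard normal variables, independent of each other and of $A$. Take $b=Ax_*$, $c\in v_*+\mathcal L^\perp$, $x_0=v_0=e$ and $\Lambda=\ln^2n$.*

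*Then, for all sufficiently large $n$, the conclusions of Theorem 3 hold with probability at least $1-n^{-10}$. Both $\sigma$ and $k_1$ are at most $(\ln n)^C$, where $C$ is an absolute constant.*

**Proof.** Conditions (A1) and (A3) hold for large $n$. We check (A2) in each of $B$ and $N$, for each rank $r\ge\Lambda$.

The density of a component of $q$ is at most one. So the probability that at least $r$ components lie below $r/(\Lambda n)$ is at most $(3/\Lambda)^r$.

If $\Lambda r/n\le\ln n$, the expected number of components below $\min(1,\Lambda r/n)$ is at least $2r$ for large $n$. By Chernoff's inequality, fewer than $r$ lie there with probability at most $\exp(-r/4)$. For the remaining ranks it suffices that all components are at most $\ln n$. This fails with probability at most $2n\exp(-\Lambda/2)$.

Finally, $\Pr\{\min_jq_j<n^{-13}\}\le n^{-12}$. The sum of these probabilities is at most $2n^{-12}$. It remains to apply Theorem 3 conditionally on $x_*,v_*$. $\square$

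With unequal steps, (7) acquires a first-order term proportional to $(\tau_k-\alpha_k)y_k$, which the induction (21) does not control. For this reason we leave open whether the rule (22), used from the first iteration, satisfies a polylogarithmic bound on these problems.
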